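# Coalitions of Fixed Maximum Size $k$: The Optimal Randomized Welfare Ratio Is $\frac12+k^{-1/2+o(1)}$ Unless $\mathrm{NP}\subseteq\mathrm{BPP}$

Claude

*Autonomous unpublished manuscript*

## Abstract

People often have to be divided into groups of at most $k$ members, and each of them benefits from the friends in her group. Levinger, Hazon, Simola and Azaria approximate the maximum utilitarian social welfare in this model within $\frac1{k-1}$ or $\frac1k$. They ask for a better algorithm or an inapproximability result. We give both, for symmetric non-negative values and fixed $k$. For every $\eta>0$ and every sufficiently large fixed $k$, a randomized polynomial-time algorithm achieves the expected ratio $\frac12+k^{-1/2-\eta}$ in the weighted setting. Conversely, there is an absolute constant $C$ such that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no such algorithm achieves $\frac12+C\sqrt{\log k/k}$, even in the unweighted setting. Under this assumption, the optimal ratio is therefore $\frac12+k^{-1/2+o(1)}$ in both settings. We also obtain the deterministic ratio $\frac{k-1}{2k-3}-\varepsilon$ for all fixed $k\ge3$ and $\varepsilon>0$.

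## 1 Introduction

Consider the organizer of a dinner, who has many tables with $k$ seats each. Every guest enjoys the company of the friends at her table, and enjoys close friends more than distant ones. The organizer would like to maximize the total enjoyment. She could seat the guests in pairs according to a maximum weight matching, but this may achieve only about a $\frac1k$ fraction of the optimum. Must an efficient method do worse and worse as the tables grow? If not, how well can it do?

This is a hedonic game [7], and more specifically a symmetric Additively Separable Hedonic Game (ASHG) [5] with non-negative values and bounded coalition size. Levinger et al. [14] call the organizer's task the MaxUtil problem. Their Match and Merge (MnM) algorithm has ratio $\frac1{k-1}$ in the unweighted setting. In the weighted setting its ratio is $\frac1{k-1}$ for even $k$ and $\frac1k$ for odd $k$.

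In this paper, we determine the limit of the optimal ratio as the fixed bound $k$ grows, and also the exponent of its distance from that limit. We prove the following.

- For every $\eta>0$ and every fixed $k\ge k_0(\eta)$, the weighted problem has a randomized polynomial-time algorithm with expected ratio $\frac12+k^{-1/2-\eta}$ (Theorem 9).
- Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, for no fixed $k\ge3$ does the unweighted problem have such an algorithm with ratio $\frac12+C\sqrt{\log k/k}$, where $C$ is an absolute constant (Theorem 13).

The first result is the main technical contribution. A standard rounding of a linear program gives $\frac12$. After this rounding, one expects the total utility of $k$ given agents to fluctuate by a relative amount of about $k^{-1/2}$. Our algorithm finds groups whose members were unlucky and encourages them to break off. The difficulty is that these groups compete for the same agents, which may cancel the gain. We show that strong competition yields a gain of its own.

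The constant $k_0(\eta)$ is very large. For small $k$, the appendix gives a deterministic algorithm with ratio $\frac{k-1}{2k-3}-\varepsilon$, valid for all fixed $k\ge3$ and $\varepsilon>0$. The exponents of these running times depend on $k$, whereas MnM is polynomial even if $k$ is part of the input. For that case, the appendix shows how to improve the ratio of MnM by any constant factor, in expectation, once $k$ is large enough.

## 2 Related Work

The closest work is that of Levinger et al. [14], whose model we use. Fioravantes et al. [12] study exact algorithms and lower bounds for the same objective. In a related problem, all parts must have exactly $k$ vertices. There, Feo and Khellaf [11] obtain ratios of order $\frac1k$ from matchings, and Feo et al. [10] obtain $\frac12$ for $k\in\{3,4\}$.

For fixed $k$, MaxUtil is also a special case of weighted $k$-set packing. Recent algorithms for that problem give a ratio of roughly $\frac4k$ for large $k$ [19], and $\frac23-\varepsilon$ for $k=3$ [18]. Our deterministic bound only matches the latter at $k=3$. To our knowledge, it improves on the earlier bounds for every $k\ge4$. Its analysis averages over exchanges, in the tradition of Arkin and Hassin [2].

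Our randomized algorithm starts from the rounding of Kleinberg and Tardos [13]. Abraham et al. [1] and Feige et al. [9] use similar roundings for auctions with complements. The ratio $\frac12$ is a direct consequence of that technique, and we do not claim it as new. The idea of gaining an inverse square root by correlating decisions with low-degree polynomials of earlier random choices comes from bounded-degree constraint satisfaction; see Barak et al. [4]. Their guarantees of this order concern odd parity constraints or triangle-free instances, and do not apply here.

Our reduction builds on Feige's hardness of maximum coverage [8] and on the work of Cohen-Addad, Karthik and Lee [6] on min-sum clustering. From the latter we take three ideas: randomly lifting a set system to remove short cycles, turning its sets into cliques, and counting edges along a rooted forest. These ideas already lead to a bound of the form $\frac12+o(1)$. To obtain the rate of convergence, we sample the agents as sparsely as possible, in the spirit of Trevisan [17].

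## 3 Preliminaries

Let $G(V,E)$ be an undirected graph on $n$ agents, with at least one edge. An edge $e=vz$ has a positive rational weight $w_e=w_{vz}$, which is $1$ in the unweighted setting. We put $w_{vz}=0$ if $vz\notin E$. For an agent $v$ and a set $S$, let $W(v,S)=\sum_{z\in S}w_{vz}$, and let $w(S)$ be the total weight of the edges inside $S$. For a vector $y$ indexed by agents, we write $y(S)=\sum_{v\in S}y_v$. A set *meets* an edge if it contains at least one of its endpoints.

A *$k$-bounded coalition* is a non-empty set of at most $k$ agents, where $k\ge2$. A *$k$-bounded partition* $P$ divides $V$ into such coalitions. An agent $v\in S\in P$ has utility $u(v,P)=W(v,S)$. The utilitarian social welfare is
$$u(P)=\sum_v u(v,P)=2w(P),\qquad\text{where } w(P)=\sum_{S\in P}w(S).$$

We use two standard moment inequalities, for $p\ge2$.

- *Symmetrization.* If the $Y_i$ are independent and centered, and the $\varepsilon_i$ are independent uniform signs, then $\|\sum_iY_i\|_p\le2\|\sum_i\varepsilon_iY_i\|_p$.
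- *Hypercontractivity* [15, Theorem 9.21]. A polynomial $g$ of degree at most $j$ in independent uniform signs satisfies $\|g\|_p\le(p-1)^{j/2}\|g\|_2$.

## 4 Efficiency

**Definition 4.1 (MaxUtil problem).** For a fixed $k$, given a graph $G$, find a $k$-bounded partition $Opt$ of maximum utilitarian social welfare.

A randomized algorithm has ratio $\alpha$ if, on every input, its output $P$ satisfies $\mathbb E\,u(P)\ge\alpha\,u(Opt)$.

### 4.1 Approximation of the MaxUtil Problem

We present the Round and Revise (RnR) algorithm. It uses the following linear program, which has a variable for each $k$-bounded coalition:
$$\max\sum_Sx_Sw(S)\quad\text{subject to}\quad\sum_{S\ni v}x_S=1\ \ (v\in V),\qquad x\ge0.\tag{1}$$
Let $x$ be an optimal solution, $\mathcal S$ its support, and $L\ge w(Opt)$ its value. For any vector $r$ indexed by coalitions, write $r_v=\sum_{S\ni v}r_S$ and $r_{vz}=\sum_{S\ni v,z}r_S$. In particular, $x_{vv}=1$. The *fractional utility* of $v$ is
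$$d_v=\sum_zw_{vz}x_{vz}=\sum_{S\ni v}x_SW(v,S).$$
For every set $B\subseteq V$ and every vector $y$, we have
$$\sum_vd_v=2L,\qquad\sum_zx_{vz}\le k,\qquad\sum_Sx_S\,y(B\cap S)=y(B).\tag{2}$$

**Rounding.** Give each $S\in\mathcal S$ an independent Poisson clock of rate $x_S$. Attach every agent to the first ring of a coalition that contains her. Agents attached to the same ring form a coalition. Call the resulting partition $P_0$.

**Revising.** Given $P_0$ and rates $r_S\ge0$, run fresh clocks with these rates until an independent exponential time of mean $1$. Attach agents to these rings as before. The attached agents leave $P_0$ and form new coalitions, and the other agents stay together as in $P_0$. We call this the *revision with rates $r$*. Both operations produce $k$-bounded partitions.

RnR tries two kinds of rates. The first lets agents decline poor offers. Call a pair $(v,T)$, with $v\in T\in\mathcal S$, *reluctant* if
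$$u(v,P_0)+0.9\,d_v-3W(v,T)>0.$$
Form a random subset $T^\circ\subseteq T$ by deleting each $v$ for which $(v,T)$ is reluctant, independently with probability $\frac1{20}$. The *withdrawal rates* are $r_S=\sum_Tx_T\Pr[T^\circ=S]$.

The second kind favors unlucky coalitions. For a tuple $\mathbf T$ of members of $\mathcal S$, with repetitions allowed, let $A(\mathbf T)$ be the intersection of its entries. Let its *mass* $x_{\mathbf T}$ be the product of their $x$-values.

**Definition 4.2 (Test).** A *test of order $j\ge1$* is a non-negative function $f$ on tuples $\mathbf T=(T_0,\dots,T_j)\in\mathcal S^{j+1}$ such that $f(\mathbf T)^2\le|A(\mathbf T)|/k$.

Note that $f\le1$. Let $N_l(T)$ be the number of rings of $T$ during $(l-1,l]$ in the clocks that produced $P_0$, and let $\widetilde N_l(T)=N_l(T)-x_T$. The *score* of $S\in\mathcal S$ under $f$ is
$$X_S=\sum_{T_1,\dots,T_j}f(S,T_1,\dots,T_j)\prod_{l=1}^j\widetilde N_l(T_l).$$
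Given $\delta>0$, let $g_S=(-1)^j\delta X_S$, and let $h_S$ be the point of $[-1,1]$ nearest to $g_S$. The *$(f,\delta)$-rates* are $r_S=x_S(1+h_S)$.

Fix an integer $s\ge7$ and put $R=k^{1/s}$. We use the following tests.

- The *overlap test* has order $1$ and is given by $f_*(T_0,T_1)=|T_0\cap T_1|/k$.
- Let $m_i=2^{s+1-i}$. For $0\le i\le s$, a tuple $\mathbf T$ of length $m_i$ is *$i$-good* if $|A(\mathbf T)|\ge R^i$ and every subtuple of length $m_i/2$ has fewer than $R^{i+1}$ common agents. The test $f_i$ has order $m_i-1$. It equals $k^{-1/2}$ on $i$-good tuples and $0$ elsewhere.

> **Algorithm 1: Round and Revise (RnR)**
>
> **Input:** A graph $G$. The integers $k$ and $s$ are fixed.
>
> 1. Solve (1) and round the solution to $P_0$.
> 2. Compute a revision of $P_0$ with the withdrawal rates.
> 3. Compute a revision of $P_0$ with the $(f_*,R^{-1})$-rates.
> 4. For $i=0,\dots,s$, compute a revision of $P_0$ with the $(f_i,R^{-3})$-rates.
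> 5. Return the best partition among $P_0$ and these revisions.

The program has $n^{O(k)}$ variables and the tuples have bounded length, so RnR runs in polynomial time. We analyze it with exact real random variables. They can be simulated in polynomial time so that the output distribution changes by at most $1/k$ in total variation. This costs at most $L/k$, which is negligible in Theorem 9.

### 4.2 Approximation Ratio for Weighted Setting

Let $P$ be the output of RnR, and let $\Gamma=\mathbb E\,w(P)-L/2$ be its *gain*. Every partition computed by RnR has expected weight at most $L/2+\Gamma$. We show that a small gain forces $x$ to be well spread, and that one of the tests $f_i$ then succeeds. In this subsection, all implicit constants depend only on $s$.

We first record some consequences of optimality. By duality, there is a vector $y\ge0$ with $y(V)=L$ such that $w(S)\le y(S)$ for all $k$-bounded $S$, with equality for $S\in\mathcal S$.

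**Lemma 1.**

*(a) $y_v\le d_v$ for every agent $v$.*

*(b) $w(Z)\le3y(Z)$ whenever $|Z|\le2k$.*

*(c) $W(v,T)\le2y_v+2w(T)/k$ whenever $T\in\mathcal S$ and $v\notin T$.*

*Proof.* (a) If $v\in S\in\mathcal S$, then $W(v,S)=w(S)-w(S\setminus\{v\})\ge y_v$. Average over $S$.

(b) We may assume $|Z|>k$. Averaging the dual constraints of the $k$-subsets of $Z$ gives $w(Z)\le\frac{|Z|-1}{k-1}y(Z)\le3y(Z)$.

(c) If $|T|<k$, the constraint of $T\cup\{v\}$ gives $W(v,T)\le y_v$. Otherwise, average the constraints of $(T\setminus\{z\})\cup\{v\}$ over $z\in T$. Since $y(T)=w(T)$, this gives
$$\left(1-\tfrac2k\right)w(T)+\left(1-\tfrac1k\right)W(v,T)\le\left(1-\tfrac1k\right)w(T)+y_v,$$
and the claim follows. ∎

Let $\Xi=\sum_{e\in E}w_ex_e^2$.

**Lemma 2.** *We have $\mathbb E\,w(P_0)\ge L/2+\Xi/4$, and hence $\Xi\le4\Gamma$. Moreover, given $P_0$ and $r$, the expected weight of the revision with rates $r$ is at least*
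$$\frac13\Big(w(P_0)+\sum_Sr_Sw(S)\Big)-\frac19\sum_v(r_v-1)\Big(u(v,P_0)+\sum_zw_{vz}r_{vz}\Big).\tag{3}$$

*Proof.* Let $I_e$ indicate that the edge $e=vz$ lies inside a coalition of $P_0$. This happens exactly when the first coalition to ring among those meeting $e$ contains $e$. Thus $\mathbb E I_e=x_e/(2-x_e)\ge x_e/2+x_e^2/4$, which proves the first claim.

In the revision, consider the first event among the stopping time and the rings that meet $e$. It shows that $e$ ends up inside a coalition with probability
$$\frac{r_e+I_e}{1+r_v+r_z-r_e}\ \ge\ (r_e+I_e)\,\frac{3-(r_v-1)-(r_z-1)}9.$$
Here we used $\frac1{3+a}\ge\frac{3-a}9$ for $a>-3$. Multiplying by $w_e$ and summing gives (3). ∎

Call a pair $(v,T)$, with $v\in T\in\mathcal S$, *low* if $W(v,T)<0.6\,d_v$ and *high* if $W(v,T)>3d_v$. Let
$$\Lambda=\sum_{(v,T)\text{ low}}x_Td_v+\sum_{(v,T)\text{ high}}x_TW(v,T).$$

**Lemma 3.** $\Lambda=O(\Gamma)$.

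*Proof.* Let $r$ be the withdrawal rates. Then $r_e\ge0.9\,x_e$ for every edge. Also,
$$1-r_v=\frac1{20}\sum_{T:\,(v,T)\text{ reluctant}}x_T,\qquad\sum_Sr_Sw(S)\ge L-\frac1{20}\sum_{(v,T)\text{ reluctant}}x_TW(v,T).$$
Substituting in (3) and taking expectations yields $\Gamma\ge\frac1{180}\sum_vF_v$, where
$$F_v=\sum_{T\ni v}x_T\,\mathbb E\big(u(v,P_0)+0.9\,d_v-3W(v,T)\big)^+.$$

Let $c_0=1-\exp(-1/20)$. For $S\ni v$, agent $v$ is attached to a ring of $S$ by time $\frac1{20}$ with probability $c_0x_S$. Given this event, each other member of $S$ is attached to the same ring with probability at least $\exp(-1/20)\ge0.95$. By Jensen's inequality,
$$F_v\ge c_0\sum_{S,T\ni v}x_Sx_T\big(0.95\,W(v,S)+0.9\,d_v-3W(v,T)\big)^+.$$
Applying Jensen's inequality once more, either over $S$ or over $T$, gives the two bounds
$$F_v\ge c_0\sum_{T\ni v}x_T\big(1.85\,d_v-3W(v,T)\big)^+,\qquad F_v\ge c_0\sum_{S\ni v}x_S\big(0.95\,W(v,S)-2.1\,d_v\big)^+.$$
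The first bracket is at least $0.05\,d_v$ for a low pair. The second is at least $0.25\,W(v,S)$ for a high pair. Summing over $v$ completes the proof. ∎

We turn to the scores. For an edge $e$, let $\rho_e=2-x_e\in[1,2]$ be the total rate of the coalitions meeting $e$. For $T\supseteq e$, let $I_{e,T}$ indicate that $T$ is the first of them to ring.

**Lemma 4.** *Let $f$ be a test of order $j<2^{s+1}$, and let $\mathbf T'=(T_1,\dots,T_j)$ range over $\mathcal S^j$.*

*(a) $\mathbb EX_S=0$, and $\mathbb E[X_SX_{S'}]=\sum_{\mathbf T'}x_{\mathbf T'}f(S,\mathbf T')f(S',\mathbf T')\in[0,1]$.*

*(b) $\|X_S\|_{2s}=O(1)$.*

*(c) Put $\kappa(\rho)=\exp(-\rho(j-1))\,(1-\exp(-\rho))/\rho$. For $T\supseteq e$,*
$$\mathbb E[X_SI_{e,T}]=(-1)^{j-1}\kappa(\rho_e)\sum_{T_1,\dots,T_j\text{ meet }e}x_{\mathbf T'}f(S,\mathbf T')\Big(\mathbf 1[T_j=T]-\frac{x_T}{\rho_e}\Big).$$
*In particular, $|\mathbb E[X_SI_{e,T}]|\le2^jx_T$.*

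*Proof.* (a) The variables $\widetilde N_l(T)$ are independent and centered, with variances $x_T$. This gives both formulas. By Definition 4.2 and (2), $\mathbb EX_S^2\le|S|/k\le1$. The Cauchy–Schwarz inequality then bounds $\mathbb E[X_SX_{S'}]$.

(b) Symmetrize the variables of each of the $j$ time intervals in turn, conditionally on the other intervals. Then apply hypercontractivity to the signs. This gives $\|X_S\|_{2s}^2=O(\|Y\|_s)$, where
$$Y=\sum_{\mathbf T'}f(S,\mathbf T')^2\prod_{l=1}^j\widetilde N_l(T_l)^2\ \le\ \frac1k\sum_{v\in S}\prod_{l=1}^j\Big(1+\sum_{T\ni v}N_l(T)\Big)^2.$$
For a fixed $v$, the $j$ inner sums are independent Poisson variables of mean $1$. The triangle inequality therefore gives $\|Y\|_s=O(1)$.

(c) Write $\rho=\rho_e$. We compute $\mathbb E[I_{e,T}\prod_l\widetilde N_l(T_l)]$. If some $T_l$ does not meet $e$, then its factor is centered and independent of the rest, so the expectation is zero.

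Suppose that all $T_l$ meet $e$. The event that some ring meets $e$ by time $j-1$ contributes zero. Indeed, on this event $I_{e,T}$ is determined at time $j-1$, and the last factor is centered and independent of the past.

The complementary event has probability $\exp(-\rho(j-1))$, and on it $\widetilde N_l(T_l)=-x_{T_l}$ for all $l<j$. Condition on this event. The number of rings meeting $e$ during $(j-1,j]$ is Poisson with mean $\rho$, and is positive with probability $p=1-\exp(-\rho)$. The coalitions of the successive rings meeting $e$ are independent, have law $x/\rho$, and are independent of the times. Hence the conditional expectation of $I_{e,T}\widetilde N_j(T_j)$ is
$$\frac{x_T}\rho\Big(p\,\mathbf 1[T_j=T]+(\rho-p)\frac{x_{T_j}}\rho-x_{T_j}\Big)=\frac p\rho\,x_{T_j}\Big(\mathbf 1[T_j=T]-\frac{x_T}\rho\Big).$$
This proves the formula. The final bound follows from $f\le1$, $\kappa\le1$ and $\rho\le2$. ∎

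A tuple $\mathbf T$ *splits* an edge if all its entries meet the edge but neither endpoint lies in $A(\mathbf T)$. Let $\operatorname{sp}(\mathbf T)$ be the sum of $w_ex_e$ over the edges that $\mathbf T$ splits. The *benefit* and the *congestion* of a test $f$ are
$$\Phi(f)=\sum_{\mathbf T}x_{\mathbf T}f(\mathbf T)\Big(\frac{d(A(\mathbf T))}{10}-\operatorname{sp}(\mathbf T)\Big),\qquad\Psi(f)=\sum_vd_v\sum_{\mathbf T'}x_{\mathbf T'}\Big(\sum_{S\ni v}x_Sf(S,\mathbf T')\Big)^2.$$

**Lemma 5.** *Every pair $(f,\delta)$ used by RnR satisfies*
$$\delta\,\Phi(f)\le O\big(\Gamma+L/k+\delta^2\Psi(f)\big).$$

*Proof.* We have $|h_S-g_S|\le|g_S|^s$ and $\delta^s\le1/k$. By Lemma 4(b), $\|h_S-g_S\|_2=O(1/k)$. Consequently,
$$\mathbb Eh_S=O(1/k),\qquad\mathbb E[h_Sh_{S'}]=\delta^2\,\mathbb E[X_SX_{S'}]+O(1/k).$$
Substitute $r_S=x_S(1+h_S)$ in (3) and take expectations. The terms that do not involve $h$ contribute at least $L/2$. The linear terms $\frac13\sum_Sx_Sh_Sw(S)$ and $-\frac19\sum_vd_v\sum_{S\ni v}x_Sh_S$ have expectation $O(L/k)$. Thus
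$$9\Gamma\ge H_1-H_2-O(L/k),\tag{4}$$
where
$$H_1=-\sum_v\sum_{S\ni v}x_S\,\mathbb E[h_S\,u(v,P_0)],\qquad H_2=\sum_v\sum_{S,S'\ni v}x_Sx_{S'}W(v,S)\,\mathbb E[h_Sh_{S'}].$$
Separating the high pairs $(v,S)$ from the others and using Lemma 4(a), we get
$$H_2\le3\delta^2\Psi(f)+\Lambda+O(L/k).\tag{5}$$

Next, we replace $h_S$ by $g_S$ in $H_1$. Write $u(v,P_0)=\sum_{T\ni v}U_{v,T}$, where $U_{v,T}=\sum_{z\in T,\,vz\in E}w_{vz}I_{vz,T}$. Only the coalition to whose ring $v$ is attached can give a non-zero term. The terms for which $(v,T)$ is not high therefore sum to at most $3d_v$, and for them the replacement costs $O(L/k)$ in total. For a high pair we have
$$|\mathbb E[h_SU_{v,T}]|\le\mathbb EU_{v,T}\le x_TW(v,T),\qquad|\mathbb E[g_SU_{v,T}]|\le2^jx_TW(v,T),$$
the latter by Lemma 4(c). So the high pairs cost $O(\Lambda)$ in total. By Lemma 4(c), up to an error of $O(\Lambda+L/k)$, the quantity $H_1$ equals
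$$\delta\sum_{\mathbf T}x_{\mathbf T}f(\mathbf T)\sum_{v\in T_0}\ \sum_{z:\ T_1,\dots,T_j\text{ meet }vz}w_{vz}\,\kappa(\rho_{vz})\Big(\mathbf 1[v,z\in T_j]-\frac{x_{vz}}{\rho_{vz}}\Big).$$

For a fixed ordered pair $(v,z)$, the tuples in this sum have total mass at most $2^j$. Those with $v,z\in T_j$ have total mass at most $2^jx_{vz}$. Since $\kappa$ is Lipschitz on $[1,2]$, replacing every $\rho_{vz}$ by $2$ changes the sum by $O(\Xi)$. We make this replacement and factor out $\kappa(2)>0$. For each tuple, the remaining terms fall into three groups.

- *Terms with $v\in A(\mathbf T)$.* Their sum over $z$ is $W(v,T_j)-d_v/2$. This is at least $d_v/10$ if $(v,T_j)$ is not low, and at least $d_v/10-d_v$ otherwise. Over all tuples, the low pairs cost at most $\Lambda$.
- *Terms with $v\notin A(\mathbf T)$ and $z\in A(\mathbf T)$.* Each is at least $-w_{vz}x_{vz}/2$. Here $T_0$ contains both agents and all other entries contain $z$, so these tuples have mass at most $x_{vz}$. The total cost is at most $\Xi$.
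- *Terms with $v,z\notin A(\mathbf T)$.* The edge $vz$ is split, and it occurs in at most two terms. These terms sum to at least $-\operatorname{sp}(\mathbf T)$.

Hence $H_1\ge\kappa(2)\,\delta\,\Phi(f)-O(\Xi+\Lambda+L/k)$. Together with (4), (5) and Lemmas 2 and 3, this proves the claim. ∎

The congestion of all our tests is controlled by one measure of overlap,
$$\Theta=\frac1k\sum_vd_v\sum_zx_{vz}^2.$$

**Lemma 6.** *$\Psi(f_*)\le\Theta$, and $\Psi(f_i)\le R\,\Theta$ for $0\le i\le s$.*

*Proof.* Fix $\mathbf T'$ and let $B=A(\mathbf T')$. If $f(S,\mathbf T')\le\gamma|S\cap B|$ for all $S$, then
$$\Big(\sum_{S\ni v}x_Sf(S,\mathbf T')\Big)^2\le\gamma^2\Big(\sum_{z\in B}x_{vz}\Big)^2\le\gamma^2|B|\sum_{z\in B}x_{vz}^2.$$
For $f_*$ take $\gamma=1/k$, so that $\gamma^2|B|\le1/k$.

For $f_i$, the tuple $\mathbf T'$ has length $m_i-1\ge m_i/2$. Thus $f_i(\cdot,\mathbf T')$ vanishes unless $|B|<R^{i+1}$. In that case take $\gamma=R^{-i}k^{-1/2}$, so that $\gamma^2|B|\le R/k$.

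Both claims follow, because for every $z$ the tuples $\mathbf T'$ with $z\in A(\mathbf T')$ have total mass $1$. ∎

We now show that a large overlap gives the overlap test a large benefit.

**Lemma 7.** $\Phi(f_*)\ge\Theta/20-O(\Xi)$.

*Proof.* We have $\frac1k\sum_{S,T}x_Sx_T|S\cap T|\,d(S\cap T)=\Theta$. So the first part of $\Phi(f_*)$ equals $\Theta/10$.

An edge split by $(S,T)$ has one endpoint in $S$ and the other in $T$. The subtracted part is therefore at most
$$\sum_{(v,z)}w_{vz}x_{vz}c_{vz},\qquad\text{where }c_{vz}=\frac1k\sum_{q\in V}x_{vq}x_{zq},\tag{6}$$
and the sum is over ordered pairs. Note that $c_{vz}\le\sqrt{c_{vv}c_{zz}}$ and $\sum_vd_vc_{vv}=\Theta$.

Let $\beta_v=1600\sum_zw_{vz}x_{vz}^2/d_v$, with $\beta_v=0$ if $d_v=0$. By Markov's inequality,
$$\sum_{z:\,x_{vz}>\beta_v}w_{vz}x_{vz}\le d_v/1600.$$
By Cauchy–Schwarz, the pairs with $x_{vz}>\beta_v$ contribute at most $\sqrt{\Theta/1600}\cdot\sqrt\Theta=\Theta/40$ to (6). The same bound holds for the pairs with $x_{vz}>\beta_z$.

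The remaining pairs contribute at most
$$\frac1k\sum_q\sum_{S,T\ni q}x_Sx_T\sum_{v\in S,\,z\in T}w_{vz}\min(\beta_v,\beta_z).$$
Apply Lemma 1(b) to $\{v\in S\cup T:\beta_v>t\}$ and integrate over $t\ge0$. Each edge occurs at most twice in the innermost sum, so that sum is at most $6\sum_{v\in S\cup T}y_v\beta_v$. By (2) and Lemma 1(a), the whole expression is at most
$$\frac{12}k\sum_q\sum_vx_{qv}y_v\beta_v\le12\sum_vd_v\beta_v=O(\Xi).\qquad∎$$

**Lemma 8.** *There is a constant $c>0$, depending only on $s$, such that some $i\in\{0,\dots,s\}$ satisfies*
$$\sqrt k\,\Phi(f_i)\ge cL-O\big(k^{1/4}\,\Xi+Rk^{-1/4}L\big).$$

*Proof.* Draw an agent $v$ with probability $d_v/(2L)$. Then draw coalitions containing $v$ independently, each according to $x$. For $0\le i\le s+1$, let $Q_i$ be the probability that the first $m_i$ of them have at least $R^i$ common agents. Then $Q_0=1$, and $Q_{s+1}=0$ since $R^{s+1}>k$.

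Let $i\le s$ be the first index with $Q_{i+1}<2^{-m_i-1}Q_i$. Such an index exists, and $Q_i\ge\prod_{l<i}2^{-m_l-1}=\Omega(1)$. By exchangeability and a union bound over the subtuples of length $m_{i+1}=m_i/2$, the first $m_i$ coalitions form an $i$-good tuple with probability at least $Q_i-2^{m_i}Q_{i+1}\ge Q_i/2$. Therefore
$$\sum_{\mathbf T\ i\text{-good}}x_{\mathbf T}\,d(A(\mathbf T))\ge Q_iL=\Omega(L).\tag{7}$$

It remains to bound $\sum_{\mathbf T\ i\text{-good}}x_{\mathbf T}\operatorname{sp}(\mathbf T)$. The tuples that split a given edge have mass at most $2^{m_i}$. So the edges with $x_e>k^{-1/4}$ contribute $O(k^{1/4}\,\Xi)$.

For a set $J$ of $m_i/2$ positions, let $A_J=\bigcap_{l\in J}T_l$. If $\mathbf T$ splits an edge, then one endpoint $v$ lies in at least half of the entries, and hence in some $A_J$. Some entry $T_l$ does not contain $v$, and so it contains the other endpoint. By Lemma 1(c), the edges with $x_e\le k^{-1/4}$ contribute to $\operatorname{sp}(\mathbf T)$ at most
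$$k^{-1/4}\sum_{J,\,l}\ \sum_{v\in A_J\setminus T_l}W(v,T_l)\ \le\ 2k^{-1/4}\sum_{J,\,l}\Big(y(A_J)+\frac{|A_J|\,w(T_l)}k\Big).$$

Fix $J$ and $l$. Every $i$-good tuple satisfies $0<|A_J|\le R\,|A(\mathbf T)|$. We use (2), summing first over the entries outside $J$, and obtain
$$\sum_{\mathbf T\ i\text{-good}}x_{\mathbf T}\,y(A_J)\le R\sum_{\mathbf T:\,A_J\ne\emptyset}x_{\mathbf T}\frac{|A(\mathbf T)|}{|A_J|}\,y(A_J)=R\,y(V)=RL.$$
Summing first over all entries other than $T_l$, we similarly obtain
$$\sum_{\mathbf T\ i\text{-good}}x_{\mathbf T}\frac{|A_J|\,w(T_l)}k\le R\sum_{\mathbf T}x_{\mathbf T}\frac{|A(\mathbf T)|\,w(T_l)}k=R\sum_Tx_T\frac{|T|\,w(T)}k\le RL.$$
There are $O(1)$ choices of $J$ and $l$. The edges with $x_e\le k^{-1/4}$ thus contribute $O(Rk^{-1/4}L)$ in total. Combining these bounds with (7) proves the lemma. ∎

**Theorem 9.** *For every $\eta>0$ there are $s$ and $k_0$ such that, for every fixed $k\ge k_0$, RnR runs in polynomial time and has expected approximation ratio at least $\frac12+k^{-1/2-\eta}$ for the MaxUtil problem in the weighted setting.*

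*Proof.* Choose $s\ge7$ with $3/s<\eta$, and let $k$ be large in terms of $s$ and $\eta$. Since $L\ge w(Opt)$, it suffices to show that $\Gamma=\Omega(k^{-1/2-3/s}L)$. We may assume that $\Gamma\le L/\sqrt k$. Then $\Xi=O(L/\sqrt k)$ by Lemma 2.

Apply Lemma 5 to $(f_*,R^{-1})$. With Lemmas 6 and 7, it gives
$$\frac\Theta{20R}\le O\Big(\frac L{\sqrt k}+\frac\Theta{R^2}\Big).$$
Since $R$ is large, the last term can be absorbed on the left. Hence $\Theta=O(RL/\sqrt k)$.

Let $i$ be the index from Lemma 8. Since $Rk^{-1/4}\to0$ and $k^{1/4}\,\Xi=O(k^{-1/4}L)$, we have $\Phi(f_i)=\Omega(L/\sqrt k)$. By Lemma 6, $\Psi(f_i)=O(R^2L/\sqrt k)$. Applying Lemma 5 to $(f_i,R^{-3})$ gives
$$\frac L{R^3\sqrt k}\le O\Big(\Gamma+\frac Lk+\frac L{R^4\sqrt k}\Big).$$
As $R\to\infty$ and $R^3=o(\sqrt k)$, the last two terms are negligible compared with the left side. Therefore $\Gamma=\Omega(R^{-3}k^{-1/2}L)$, as required. ∎

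### 4.3 Inapproximability for Unweighted Setting

We now show that the exponent in Theorem 9 is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. In this subsection, all implicit constants are absolute.

**Definition 4.3 (Label Cover).** An instance consists of a simple bipartite graph with sides $\mathcal A,\mathcal B$ that is regular on each side, label sets $\Sigma,\Sigma'$, and a map $\pi_{ab}:\Sigma\to\Sigma'$ for every edge $ab$. A labeling gives each $a\in\mathcal A$ a label $\sigma_a\in\Sigma$ and each $b\in\mathcal B$ a label $\tau_b\in\Sigma'$. It satisfies $ab$ if $\pi_{ab}(\sigma_a)=\tau_b$.

We use the following consequence of the PCP theorem [3] and parallel repetition [16], applied to the regular formulas of [8]. For every fixed $k\ge3$, with label sets satisfying $D:=|\Sigma||\Sigma'|\le k^{O(1)}$, it is NP-hard to distinguish between two cases. In a *yes-instance*, some labeling satisfies all edges. In a *no-instance*, every labeling satisfies at most a $k^{-2}$ fraction of them.

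Given such an instance, let
$$M=100k^2(k|\mathcal A|D)^k,\qquad N=M|\mathcal A|,\qquad n=kN.$$
Create a *club* $(a,\sigma,i)$ for all $a\in\mathcal A$, $\sigma\in\Sigma$ and $i\in\{1,\dots,M\}$. Create $n$ agents, each of whom independently does the following.

1. She chooses $b\in\mathcal B$ uniformly.
2. For every $\tau\in\Sigma'$, she independently chooses a uniform neighbor $a_\tau$ of $b$.
3. For every $\tau$ and every $\sigma$ with $\pi_{a_\tau b}(\sigma)=\tau$, she joins the club $(a_\tau,\sigma,i)$ for a fresh uniform index $i$.

Two agents are adjacent in the unweighted graph $G$ if they share a club. For fixed $k$, the construction takes polynomial time. An agent joins at most $D$ clubs, and at most one for each pair $(a,\sigma)$. By regularity, she joins any given club with probability $1/N$.

**Lemma 10.** *For a yes-instance, $u(Opt)\ge nk\,(1-11/\sqrt k)$ with probability at least $0.9$.*

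*Proof.* Fix a labeling that satisfies all edges. Each agent belongs to exactly one of the $N$ clubs $(a,\sigma_a,i)$, namely the one she joins for $\tau=\tau_b$. The size $Y$ of such a club is binomial with mean $k$, so $\mathbb E(k-Y)^+\le\sqrt k/2$. With probability at least $0.9$, these shortfalls sum to at most $5N\sqrt k$.

Form a coalition of $\min(Y,k)$ agents from each of these clubs, and leave the other agents alone. Such a coalition has welfare at least $k(k-1)-2k(k-Y)^+$. Summing over the clubs proves the claim. ∎

Define the increasing concave function
$$\epsilon(t)=\frac{2(1+t)}k+\sqrt{\frac{t\ln D+2}k},\qquad t\ge0.$$

**Lemma 11.** *For a no-instance, the following holds with probability at least $0.99$. For every $t$, every family of $tN$ clubs covers at most $(1-\exp(-t)+\epsilon(t))\,n$ agents.*

*Proof.* Fix a non-empty family of $tN$ clubs. Let $z_{a\sigma}$ be the fraction of the clubs $(a,\sigma,\cdot)$ that belong to it. The average of $\sum_\sigma z_{a\sigma}$ over $a$ is $t$.

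Given that an agent chooses $b$, let $p_{b\tau}$ be the probability that her choices for $\tau$ put her in a club of the family. These events are independent for distinct $\tau$, and
$$p_{b\tau}\le\mathbb E_{a\sim b}\min\Big(1,\sum_{\sigma:\,\pi_{ab}(\sigma)=\tau}z_{a\sigma}\Big).$$
Put $t_b=\sum_\tau p_{b\tau}$ and $\mu_b=\max_\tau p_{b\tau}$. By regularity, $\mathbb E_b\,t_b\le t$.

Label each $b$ by a $\tau$ that attains $\mu_b$. All but a $t/k$ fraction of the vertices $a$ satisfy $\sum_\sigma z_{a\sigma}\le k$. Label each of these at random so that $\sigma$ has probability at least $z_{a\sigma}/k$, and label the rest arbitrarily. The expected fraction of satisfied edges is at least $(\mathbb E_b\,\mu_b-t/k)/k$. It is also at most $k^{-2}$, so $\mathbb E_b\,\mu_b\le(1+t)/k$.

We claim that $\prod_\tau(1-p_{b\tau})\ge\exp(-t_b)-2\mu_b$. This is trivial if $\mu_b>\frac12$. Otherwise, the inequality $1-p\ge\exp(-p-p^2)$ for $0\le p\le\frac12$ shows that the product is at least $\exp(-t_b)(1-\mu_bt_b)\ge\exp(-t_b)-\mu_b$. By Jensen's inequality, an agent is therefore covered with probability at most $1-\exp(-t)+2(1+t)/k$.

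By Hoeffding's inequality, the family violates the lemma with probability at most $\exp(-2N(t\ln D+2))$. There are at most $ND$ clubs, so the number of families of size $tN$ is at most $(\mathrm eD/t)^{tN}\le\exp(N(t\ln D+1))$. Summing over all sizes bounds the failure probability by $ND\exp(-3N)\le0.01$. ∎

**Lemma 12.** *For a no-instance, $u(Opt)\le nk\big(\frac12+O(\sqrt{\log k/k})\big)$ with probability at least $0.98$.*

*Proof.* Consider the bipartite incidence graph of agents and clubs. Call an agent *bad* if she lies on a cycle that passes through at most $k$ agents.

To count the cycles through $\ell$ agents, condition on all choices except the indices $i$. There are at most $(nD)^\ell$ ways to select the agents and the pairs $(a,\sigma)$ of the connecting clubs. The two pairs at each agent are distinct, so the $\ell$ required equalities of indices involve distinct random variables. They all hold with probability $M^{-\ell}$. The expected number of bad agents is thus at most
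$$\sum_{\ell=2}^k\ell\,(nD/M)^\ell\le k^2(k|\mathcal A|D)^k=M/100.$$
With probability at least $0.98$, there are at most $M\le n/k$ bad agents and the conclusion of Lemma 11 holds. Assume both.

Move the bad agents of $Opt$ into singletons, which loses at most $2n$ welfare. Each other coalition, together with the clubs that intersect it, induces a forest in the incidence graph. Root each tree at an agent, and assign every non-root agent to her parent club. A club with $q$ children contains exactly $q+1\le k$ members of the coalition, and accounts for welfare $q(q+1)$. Let $n_1\ge n_2\ge\cdots$ be the total numbers of agents assigned to the clubs, over all coalitions. Then
$$u(Opt)\le3n+\sum_in_i\min(n_i,k).\tag{8}$$

Define $\nu(t)=n_i/k$ for $t\in(\frac{i-1}N,\frac iN]$, and $\nu(t)=0$ beyond the last club. Let $\phi=\min(\nu,1)$ and $Z=\int_0^\infty\nu\phi\,dt$. The sum in (8) equals $nkZ$.

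For $\lambda\in(0,1)$, the set $\{\phi>\lambda\}$ is an interval $(0,t_\lambda]$ with $t_\lambda N$ an integer. Moreover, $\int_0^1t_\lambda\,d\lambda=\int\phi\le1$. Each agent is assigned at most once, and only to a club that contains her. Lemma 11 and the concavity of $\epsilon$ therefore give
$$Z=\int_0^1\!\!\int_0^{t_\lambda}\nu\,dt\,d\lambda\le\int_0^1\big(1-\exp(-t_\lambda)+\epsilon(t_\lambda)\big)\,d\lambda\le\int_0^\infty\phi(t)\exp(-t)\,dt+\epsilon(1).$$
Since $\phi\exp(-t)\le\frac12\phi^2+\frac12\exp(-2t)$ and $\phi^2\le\nu\phi$, the last integral is at most $Z/2+1/4$. Hence $Z\le\frac12+2\epsilon(1)$. As $\ln D=O(\log k)$, the lemma follows from (8). ∎

**Theorem 13.** *There is an absolute constant $C$ such that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, for no fixed $k\ge3$ does a randomized polynomial-time algorithm have ratio $\frac12+C\sqrt{\log k/k}$ for the MaxUtil problem in the unweighted setting.*

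*Proof.* Suppose that an algorithm has this ratio $\alpha$, which is then at most $1$. Write the bound of Lemma 12 as $\theta nk$. For a large enough $C$, we have $\alpha-11/\sqrt k\ge\theta+1/k$. Given a Label Cover instance, construct $G$ and run the algorithm $3k$ times. Accept if some output has welfare above $\theta nk$.

A no-instance is accepted with probability at most $0.02$. For a yes-instance, suppose that the event of Lemma 10 occurs. Each output then has expected welfare at least $(\theta+1/k)nk$, and its welfare never exceeds $nk$. So each run succeeds with probability at least $1/k$. The instance is accepted with probability at least $0.9\,(1-\exp(-3))>\frac23$. Thus $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

The unweighted setting is a special case of the weighted one, so Theorems 9 and 13 apply to both.

**Corollary 14.** *In either setting, let $\alpha_k$ be the supremum of the ratios of randomized polynomial-time algorithms for MaxUtil with the fixed bound $k$. If $\mathrm{NP}\not\subseteq\mathrm{BPP}$, then*
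$$\alpha_k=\tfrac12+k^{-1/2+o(1)}\qquad\text{as }k\to\infty.$$

## 5 Conclusions and Future Work

For fixed $k$, the ratio for MaxUtil need not deteriorate like $\frac1k$. Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the optimal randomized ratio tends to $\frac12$ at the rate $k^{-1/2+o(1)}$, with or without weights.

Several questions remain open. Our two bounds on $\alpha_k-\frac12$ differ by a factor of $k^{o(1)}$, and we do not know whether the true order is $\sqrt{\log k/k}$. Both RnR and the reduction use randomness, and deterministic versions would be of interest. Finally, our results do not determine the optimal ratio for any particular $k\ge3$.

## A Additional Results

### A.1 A Deterministic Ratio for Every Fixed $k$

Fix an integer $\ell\ge1$ and consider the following local search. Start with the endpoints of a heaviest edge together and all other agents alone. In a *move*, at most $k\ell$ pairwise disjoint $k$-bounded coalitions break off simultaneously. Perform moves as long as one of them multiplies the welfare by more than $1+\frac1{\ell n}$.

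**Theorem 15.** *For all fixed $k\ge3$ and $\ell\ge1$, the local search runs in polynomial time and has ratio at least $\frac{k-1}{2k-3}-\frac2\ell$ in the weighted setting.*

*Proof.* The initial welfare is at least $u(Opt)/n^2$. So there are $O(\ell n\log n)$ moves, and each is found by enumeration. Let $P$ be the final partition. Every family $\mathcal F$ of at most $k\ell$ coalitions of $Opt$ satisfies
$$\sum_{S\in\mathcal F}w(S)\le\operatorname{loss}(\mathcal F)+\frac{w(P)}{\ell n},\tag{9}$$
where $\operatorname{loss}(\mathcal F)$ is the weight of the edges inside coalitions of $P$ that meet $\bigcup\mathcal F$.

Build a bipartite multigraph with the coalitions of $P$ on the left and those of $Opt$ on the right. Each agent gives an edge between her two coalitions. Add empty coalitions and dummy edges to make the multigraph $k$-regular, with at most $n$ nodes per side. By König's theorem, it contains two edge-disjoint perfect matchings. Their union is a set of disjoint cycles that cover all nodes.

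We list *windows* of left nodes. For a cycle with more than $\ell$ left nodes, list every set of $\ell$ cyclically consecutive left nodes. For any other cycle, list the set of all its left nodes $\ell$ times. Every left node lies in exactly $\ell$ windows. For each window, take the family of all its neighbors in the multigraph. This family has at most $k\ell$ members.

A right node belongs to at most $b=(k-1)\ell+1$ of these families. Indeed, its two cycle edges account for at most $\ell+1$ windows together, and each other edge accounts for at most $\ell$. Add one-member families until every right node belongs to exactly $b$ families. There are then at most $bn$ families.

Consider an edge $vz$ inside a coalition $S\in P$. Each endpoint is covered by $b$ families, and both are covered by the families of the $\ell$ windows that contain $S$. So the edge is lost in at most $2b-\ell$ families. Summing (9) over all families and dividing by $b$ gives
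$$w(Opt)\le\Big(2-\frac\ell b+\frac1\ell\Big)w(P)\le\Big(\frac{2k-3}{k-1}+\frac2\ell\Big)w(P),$$
which implies the stated ratio. ∎

### A.2 Coalition Size as Part of the Input

The following consequence of the rounding in Lemma 2 improves on the ratio of MnM whenever $k\ge b\ge4$.

**Theorem 16.** *For every fixed $b\ge2$, there is a randomized polynomial-time algorithm that, given a weighted graph and any $k\ge b$, has expected ratio at least $\frac{b-1}{2(k-1)}$.*

*Proof.* We construct a solution of (1) with size bound $b$ from an optimal $k$-bounded partition $Opt$. Give value $1$ to each of its coalitions of size at most $b$. For each coalition of size $m>b$, give value $1/\binom{m-1}{b-1}$ to all its $b$-subsets. This solution is feasible, and every edge inside a coalition of $Opt$ has $x_e\ge\frac{b-1}{k-1}$.

The program with bound $b$ thus has value at least $\frac{b-1}{k-1}w(Opt)$. It has $n^{O(b)}$ variables, and by Lemma 2, rounding its optimal solution keeps at least half of its value in expectation. ∎
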